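\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\convP}{\stackrel{P}{\to}}
\newcommand{\convd}{\stackrel{\mathrm{d}}{\to}}

\title{The maximum of the periodogram in a Hilbert space\\ under a second moment assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We find the asymptotic distribution of the largest norm of the periodogram operator over the Fourier frequencies for every iid sequence with finite nonzero variance in a separable Hilbert space. After a centering computed from the sample, the limit is always Gumbel. No higher moment and no condition on the eigenvalues of the covariance operator is needed. The classical deterministic centering gives this limit if and only if the projection of the data onto the leading eigenspace satisfies a logarithmic tail condition. Without that condition, another deterministic centering works along sample sizes of logarithmic density one, although there may be none that works for all sample sizes. We extend the results to linear processes and obtain a test for hidden periodicities that keeps its asymptotic level under finite variance.

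\medskip
\noindent\textbf{Keywords:} periodogram, functional data, Gumbel distribution, random centering, hidden periodicities.

\medskip
\noindent\textbf{MSC2020:} 60G70, 60B12, 62M15, 62R10.
\end{abstract}

\section{Introduction}
A periodic signal of unknown period shows up as an unusually large periodogram ordinate. To decide what is unusually large, one needs the distribution of the largest ordinate of pure noise. This paper studies that distribution when the observations are curves or, more generally, elements of a Hilbert space. For a known period, tests in this setting were developed by H\"ormann, Kokoszka and Nisol~\cite{HKN}.

We first fix notation. Let $H_0$ be a real separable Hilbert space and let $H=H_0\oplus\ii H_0$. Operators on $H_0$ are extended to $H$ by linearity, and $x\otimes y$ is the operator $z\mapsto\langle z,y\rangle x$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{\mathcal T}$. For observations $X_1,\dots,X_n$ in $H_0$, put
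\[
\mathcal X_n(\omega)=n^{-1/2}\sum_{t=1}^nX_te^{-\ii t\omega},\qquad
M_n=\max_{1\le j\le q}\|\mathcal X_n(\omega_j)\|^2,
\]
where $\omega_j=2\pi j/n$ and $q=\lfloor(n-1)/2\rfloor$. Thus $M_n$ is the largest Hilbert--Schmidt norm of the periodogram operators $\mathcal X_n(\omega_j)\otimes\mathcal X_n(\omega_j)$. We write $\mathcal G$ for a variable with distribution function $\exp(-e^{-x})$.

For real iid data with unit variance, the relation $M_n-\log q\convd\mathcal G$ is elementary in the Gaussian setting of Fisher~\cite{F}. Davis and Mikosch~\cite{DM} proved it under a moment of order greater than two, which settled a conjecture of Walker~\cite{W}. Lin and Liu~\cite{LL} reduced the assumption to $\E X_1^2I\{|X_1|>x\}=o(1/\log x)$ and also treated dependent sequences. Moderate deviations are studied in \cite{LS}, and infinite variance in \cite{MRS}.

The closest work to ours is that of Cerovecki, Characiejus and H\"ormann~\cite{CCH}, who obtained the Gumbel limit in Hilbert spaces. In finite dimensions they need a moment of order $r>2$. Their infinite dimensional result (Theorem~4 of \cite{CCH}) needs $r\ge4$, distinct covariance eigenvalues $\lambda_k$, eventual monotonicity of $k\lambda_k$, and further conditions that tie $r$ to the decay of $\lambda_k$ and to the moments of the principal component scores. Their examples call for $r>6$ when the eigenvalues decay geometrically and for $r>62$ when $\lambda_k$ is of order $k^{-2}$, as for the Brownian covariance. We know of no later weakening of these assumptions.

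We assume only that $0<\E\|X_1\|^2<\infty$. Theorem~\ref{t:random} shows that $M_n$ then always has Gumbel fluctuations, around a centering that depends on the sample. It covers distributions outside the theorem of Lin and Liu even when $H_0=\mathbb R$, and Example~\ref{ex} shows that a random centering cannot be avoided. Theorem~\ref{t:trunc} gives a deterministic centering for most sample sizes. Theorem~\ref{t:iff} replaces all the hypotheses of Theorem~4 of \cite{CCH} by one condition that is necessary and sufficient, and that involves only the leading principal components.

The proof in \cite{CCH} projects onto a growing number of principal components and applies the central limit theorem of \cite{CCK}. We return to the scheme of \cite{DM,LL}, which treats finitely many frequencies at a time, and carry it out with a dimension-free version of Lindeberg's method. The main difficulty is that under finite variance the large observations cannot be truncated away. We condition on their values and show that their random positions act like independent uniform phases. The resulting centering is then placed between two Gaussian quantiles.

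Section~\ref{s:main} states the results for iid data. Section~\ref{s:lin} treats linear processes and Section~\ref{s:test} the test. Section~\ref{s:concl} concludes. The proofs are in Section~\ref{s:proofs}, apart from the Gaussian approximation, which is in the Appendix.

\section{Main results}\label{s:main}
In this section $\{X_t\}_{t\ge1}$ are iid elements of $H_0$ with
\begin{equation}\label{e:basic}
\E X_1=0,\qquad 0<\E\|X_1\|^2<\infty .
\end{equation}
By a covariance operator we mean a nonnegative trace-class operator $K$ on $H$. Its eigenvalues, repeated according to multiplicity and completed by zeros if necessary, are $\lambda_1(K)\ge\lambda_2(K)\ge\dots$. Let $\Sigma=\E[X_1\otimes X_1]$ and $\lambda_k=\lambda_k(\Sigma)$. We denote by $m$ the multiplicity of $\lambda_1$ and by $\Pi$ the orthogonal projection onto its eigenspace, and we set
\[
\alpha=\prod_{k>m}(1-\lambda_k/\lambda_1)^{-1}<\infty .
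\]
Throughout, $\zeta,\zeta_1,\zeta_2,\dots$ are standard complex normal variables, so that $|\zeta|^2$ is standard exponential, and $\eta,\eta_1,\eta_2,\dots$ are uniform on the complex unit circle. They are independent of each other and of the data. If $K$ has orthonormal eigenvectors $e_k$, put
\[
G_K=\sum_k\lambda_k(K)^{1/2}\zeta_ke_k,\qquad \Psi_K(u)=P(\|G_K\|^2>u).
\]
For $K\neq0$ and $n\ge5$, let $g_n(K)$ be the solution $u$ of $q\Psi_K(u)=1$.

\subsection{Random centering}
Replace the factors $e^{-\ii t\omega}$ in $\mathcal X_n(\omega)$ by independent phases and take the upper $1/q$ quantile given the data:
\[
\hat\beta_n=\inf\Bigl\{u:\ P\Bigl(\Bigl\|n^{-1/2}\sum_{t=1}^n\eta_tX_t\Bigr\|^2>u\Bigm|X_1,\dots,X_n\Bigr)\le\frac1q\Bigr\}.
\]

\begin{Theorem}\label{t:random}
Under \eqref{e:basic}, we have $\hat\beta_n/\log n\convP\lambda_1$ and
\[
\lambda_1^{-1}(M_n-\hat\beta_n)\convd\mathcal G\quad\text{as}\quad n\to\infty .
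\]
More generally, for each $x\in\mathbb R$ the number of $j\in\{1,\dots,q\}$ with $\|\mathcal X_n(\omega_j)\|^2>\hat\beta_n+\lambda_1x$ converges in distribution to a Poisson variable with mean $e^{-x}$.
\end{Theorem}

The last statement gives the limit law of the $k$th largest ordinate for every fixed $k$.

\subsection{Deterministic centering}
Define the truncated covariance operator $\Sigma_n=\E[(X_1\otimes X_1)I\{\|X_1\|^2\le n/\log n\}]$.

\begin{Theorem}\label{t:trunc}
Under \eqref{e:basic}, there is a nonrandom set $\mathcal N\subset\mathbb N$ with $\sum_{n\ge2,\,n\notin\mathcal N}(n\log n)^{-1}<\infty$ such that
\[
\lambda_1^{-1}(M_n-g_n(\Sigma_n))\convd\mathcal G\quad\text{as}\quad n\to\infty,\ n\in\mathcal N.
\]
One can take $\mathcal N=\mathbb N$ if
\begin{equation}\label{e:weak}
P(\|X_1\|>x)=o\bigl(1/(x^2\log x)\bigr)\quad\text{as}\quad x\to\infty.
\end{equation}
If $m=1$, then $g_n(\Sigma_n)=\|\Sigma_n\|\log(q\alpha)+o(1)$.
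\end{Theorem}

By Kronecker's lemma, $\mathcal N$ has logarithmic density one. The next theorem identifies the distributions that share the centering of Gaussian data, namely
\[
b_q=\lambda_1\bigl\{\log(q\alpha)+(m-1)\log\log q-\log(m-1)!\bigr\}.
\]

\begin{Theorem}\label{t:iff}
Under \eqref{e:basic}, the convergence $\lambda_1^{-1}(M_n-b_q)\convd\mathcal G$ holds if and only if
\begin{equation}\label{e:tail}
\E\bigl[\|\Pi X_1\|^2I\{\|\Pi X_1\|>x\}\bigr]=o(1/\log x)\quad\text{as}\quad x\to\infty .
\end{equation}
\end{Theorem}

Condition \eqref{e:tail} holds if $\E\|\Pi X_1\|^2\log^+\|\Pi X_1\|<\infty$, and it places no restriction on $(I-\Pi)X_1$. Theorems~1, 2 and~4 of \cite{CCH} are special cases of Theorem~\ref{t:iff}. For $H_0=\mathbb R$, its sufficiency part is the iid case of Theorem~2.1(i) of \cite{LL}.

\begin{ex}\label{ex}
Let $H_0=\mathbb R$ and $n_k=2^{2^k}$. Let $X_1$ be symmetric, with $|X_1|=(n_k/\log n_k)^{1/2}$ with probability $1/n_k$ for each $k\ge2$. Put the remaining mass on two points chosen so that $\E X_1^2=1$. We show in Section~\ref{s:pmain} that, along $n=n_k$ and after a deterministic centering, $M_n$ converges in distribution to $\mathcal G+c\mathcal P$. Here $\mathcal P$ is an independent Poisson variable with mean one and $c=\log\E e^{2\re\eta}>0$. This law is not of Gumbel type: its upper tail is of order $e^{-x}$, which would force unit scale, but its variance exceeds that of $\mathcal G$. By Theorem~\ref{t:trunc} and the convergence of types theorem, no deterministic centering and scaling gives $M_n$ a nondegenerate limit along all integers.
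\end{ex}

\section{Extension to linear processes}\label{s:lin}
Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be iid and satisfy \eqref{e:basic}, with covariance operator $\Sigma$ and discrete Fourier transform $\mathcal E_n(\omega)$. For bounded operators $a_k$ on $H_0$, consider
\begin{equation}\label{e:lin}
X_t=\sum_{k\in\mathbb Z}a_k(\varepsilon_{t-k}),\qquad \sum_{|k|>n}\|a_k\|=o(1/\log n),
\end{equation}
and put $A(\omega)=\sum_ka_ke^{-\ii k\omega}$. The summability condition is the one used for scalars in \cite{LL}. It is weaker than the condition $\sum_{k\ne0}\|a_k\|\log|k|<\infty$ of \cite{CCH}. The following lemma is a finite variance version of Walker's approximation \cite{W} and of Lemma~1 of \cite{CCH}.

\begin{lem}\label{l:lin}
Under \eqref{e:lin}, $\max_{1\le j\le q}\|\mathcal X_n(\omega_j)-A(\omega_j)\mathcal E_n(\omega_j)\|=o_P(\log^{-1/2}n)$.
\end{lem}

\begin{Theorem}\label{t:filter}
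Suppose that \eqref{e:lin} holds, that each $A(\omega)$ is invertible and that $\sup_\omega\|A^{-1}(\omega)\|<\infty$. Then Theorems~\ref{t:random}--\ref{t:iff} hold with $A^{-1}(\omega_j)\mathcal X_n(\omega_j)$ in place of $\mathcal X_n(\omega_j)$, where the centerings and the conditions refer to the $\varepsilon_t$.
\end{Theorem}

Our method also gives the limit law of the unfiltered maximum, which is not treated in \cite{CCH}. Invertibility is not needed for this.

\begin{Theorem}\label{t:raw}
Suppose that \eqref{e:lin} holds and that $\E[\|\varepsilon_0\|^2I\{\|\varepsilon_0\|>x\}]=o(1/\log x)$. Let $F(\omega)=A(\omega)\Sigma A(\omega)^*$ and assume that $\lambda_*=\max_{0\le\omega\le\pi}\|F(\omega)\|>0$. If $u_n$ solves $\sum_{j=1}^q\Psi_{F(\omega_j)}(u_n)=1$, then
\[
\lambda_*^{-1}(M_n-u_n)\convd\mathcal G\quad\text{as}\quad n\to\infty.
\]
\end{Theorem}

\section{Detecting periodic signals}\label{s:test}
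We take the testing problem of \cite{CCH}. One observes $Y_t=\mu+s(t)+X_t$, where $s$ is periodic with unknown period, and the null hypothesis is $\mathcal H_0\colon s\equiv0$. The noise is the stationary solution of $X_t=\rho(X_{t-1})+\varepsilon_t$, where $\rho$ has spectral radius less than one and the iid innovations satisfy \eqref{e:basic}. Given an estimator $\hat\rho$, let $\hat\Sigma$ be the sample covariance operator of the residuals $Y_t-\hat\rho(Y_{t-1})$, $2\le t\le n$, centered at their mean. With $\mathcal Y_n$ the discrete Fourier transform of the $Y_t$, define
\[
T_n=\|\hat\Sigma\|^{-1}\Bigl(\max_{1\le j\le q}\|(I-e^{-\ii\omega_j}\hat\rho)\mathcal Y_n(\omega_j)\|^2-g_n(\hat\Sigma)\Bigr).
\]
The statistic does not require knowledge of $m$. For iid noise one takes $\hat\rho=\rho=0$.

\begin{Theorem}\label{t:test}
Suppose that $\mathcal H_0$ holds and that $\|\hat\rho-\rho\|=o_P(1/\log n)$. Then
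\[
\limsup_{n\to\infty}P(T_n>x)\le P(\mathcal G>x)\quad\text{for all }x\in\mathbb R.
\]
If the innovations satisfy \eqref{e:weak} or \eqref{e:tail}, then $T_n\convd\mathcal G$. In every case this convergence holds along the set $\mathcal N$ that Theorem~\ref{t:trunc} assigns to the innovations.
\end{Theorem}

The rate required of $\hat\rho$ is the weakest one allowed in Theorem~7 of \cite{CCH}.

\section{Conclusion}\label{s:concl}
Finite variance alone makes the fluctuations of the periodogram maximum Gumbel, in any dimension and for any covariance operator. Further assumptions affect only the centering, and the classical centering is correct exactly under \eqref{e:tail}. We have not characterized the distributions for which some deterministic centering works for all $n$: each of \eqref{e:weak} and \eqref{e:tail} is sufficient, and Example~\ref{ex} shows that a condition is needed. Nor have we studied rates of convergence or finite sample behavior.

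\section{Proofs and auxiliary lemmas}\label{s:proofs}
We write $L=\log n$ and often omit the index $n$. The relation $a\sim b$ means $a/b\to1$, and $C$ denotes constants that do not depend on $n$. By rescaling we assume that $\lambda_1=1$. We fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

Two known inequalities are used. Let $W$ be a finite sum of independent zero mean elements $V_t$ of a separable Hilbert space, and let $r>0$. If $\|V_t\|\le c_t$, then by Theorem~3.5 of Pinelis~\cite{P},
\begin{equation}\label{e:P}
P(\|W\|>r)\le2\exp\Bigl(-\frac{r^2}{2\sum_tc_t^2}\Bigr).
\end{equation}
If $\|V_t\|\le b$, $\E\|W\|^2\le c^2$ and $\operatorname{Var}(\re\langle W,h\rangle)\le\sigma^2$ for all $\|h\|\le1$, then Theorem~1.1(c) of Klein and Rio~\cite{KR}, applied to a countable dense subset of the unit ball, gives
\begin{equation}\label{e:KR}
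P(\|W\|>c+r)\le\exp\Bigl(-\frac{r^2}{2\sigma^2+4bc+3br}\Bigr).
\end{equation}
A Gaussian element is a weak limit of normalized sums of bounded iid elements with the same covariance. Hence \eqref{e:KR} remains true if some $V_t$ are Gaussian instead of bounded, and it holds with $b=0$ if all are. For $W=G_K$ we can take $2\sigma^2=\|K\|$ and $c^2=\tr K$.

Most of the work is done in the following setting. Let $\Sigma$ be any covariance operator with $\|\Sigma\|=1$, and define $m$, $\Pi$, $\alpha$ and $b_q$ as before. For each $n$ we are given a nonrandom covariance operator $K$ and nonrandom $z_1,\dots,z_N\in H$ such that
\begin{equation}\label{e:S}
\|K-\Sigma\|_{\mathcal T}\to0,\qquad 0\le N\le n^{1/5},\qquad\sum_{i=1}^N\|z_i\|^2\to0 .
\end{equation}
The $z_i$ will be the rescaled large observations. Put
\[
D=\sum_{i=1}^N\eta_iz_i,\quad B=\sum_{i=1}^Nz_i\otimes z_i,\quad f_K(d,u)=P(\|G_K+d\|^2>u),\quad p_K(u)=\E f_K(D,u),
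\]
and let $\beta$ solve $qp_K(\beta)=1$. If $N=0$, then $p_K=\Psi_K$ and $\beta=g_n(K)$. Choose positive $\delta\to0$ with $\delta^3\ge\sum_i\|z_i\|^2$. By \eqref{e:P},
\begin{equation}\label{e:D}
P(\|D\|>\delta\sqrt L)\le2n^{-1/(2\delta)},
\end{equation}
which decays faster than any power of $n$. Together with \eqref{e:KR} and Lemma~\ref{l:shift}(a) in Section~\ref{s:aux}, this gives
\begin{equation}\label{e:crude}
p_K(cL)=n^{-c+o(1)}\ \text{ for each }c>0,\qquad\text{and hence}\qquad\beta\sim L .
\end{equation}
The main theorems rest on the next two propositions.

\begin{Proposition}\label{p:pois}
Assume \eqref{e:S}. Let $\xi_1,\dots,\xi_n$ be iid zero mean elements of $H_0$ with covariance operator $K$ and $\|\xi_t\|\le2n^{2/5}$. Independently, let $t_1,\dots,t_N$ be iid and uniform on $\{1,\dots,n\}$. Put
\[
S_j=n^{-1/2}\sum_{t=1}^n\xi_te^{-\ii t\omega_j},\qquad D_j=\sum_{i=1}^Nz_ie^{-\ii t_i\omega_j},\qquad 1\le j\le q.
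\]
Then for each $x\in\mathbb R$ the number of $j$ with $\|S_j+D_j\|^2>\beta+x$ converges in distribution to a Poisson variable with mean $e^{-x}$.
\end{Proposition}

\begin{Proposition}\label{p:cent}
Assume \eqref{e:S}.
\begin{enumerate}
\item[(a)] $g_n(K)\le\beta\le g_n(K+B)+o(1)$. If $L^2\sum_i\|z_i\|^4\to0$, then $\beta=g_n(K+B)+o(1)$.
\item[(b)] $g_n(\Sigma)=b_q+o(1)$. If $m=1$, then $g_n(K)=\|K\|\log(q\alpha)+o(1)$.
\item[(c)] If $K'$ are covariance operators with $\|K'-\Sigma\|_{\mathcal T}\to0$ and $\lambda_k(K')-\lambda_k(K)=o(1/L)$ for $k\le m$, then $g_n(K')-g_n(K)\to0$.
\item[(d)] If $K\le\Sigma$ and $g_n(K)-b_q\to0$, then $\tr(\Pi(\Sigma-K)\Pi)=o(1/L)$.
\end{enumerate}
\end{Proposition}

All results for nonrandom inputs are valid along subsequences. They therefore apply conditionally to random inputs that satisfy the hypotheses in probability, and the conclusions then hold in probability. To see this, pass from any subsequence to a further one along which the hypotheses hold almost surely. We use this without comment, as well as Weyl's inequality $|\lambda_k(K)-\lambda_k(K')|\le\|K-K'\|$.

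\subsection{Proofs of main results}\label{s:pmain}
We begin by separating the large observations. Let $\tau=n^{2/5}$ and
\[
\pi_n=P(\|X_1\|>\tau)=o(n^{-4/5}),\qquad \Delta_n=\E[(X_1\otimes X_1)I\{\|X_1\|>\tau\}].
\]
Take the following independent variables: $N$ binomial with parameters $n$ and $\pi_n$; $\xi_1^\circ,\dots,\xi_n^\circ$ with the law of $X_1$ given $\|X_1\|\le\tau$; $z_1,z_2,\dots$ with the law of $n^{-1/2}X_1$ given $\|X_1\|>\tau$ (not needed if $\pi_n=0$); and $t_1,t_2,\dots$ uniform on $\{1,\dots,n\}$. If $t_1,\dots,t_N$ are distinct, set $X_{t_i}=n^{1/2}z_i$ for $i\le N$ and $X_t=\xi^\circ_t$ for all other $t$. Otherwise do the same with $N$ new positions drawn without replacement. The resulting sample has the correct law, and the second case has probability at most $n\pi_n^2\to0$.

Let $\xi_t=\xi_t^\circ-\E\xi_t^\circ$ and let $K_n$ be its covariance operator. Define $S_j$, $D_j$, $B=B_n$ and $\beta=\beta_n$ as above, with $K=K_n$. Since $\|\E\xi_1^\circ\|=O(1/\tau)$, we have
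\begin{equation}\label{e:KB}
\|K_n-(\Sigma-\Delta_n)\|_{\mathcal T}=O(n^{-4/5}),\qquad \E B_n=\Delta_n,\qquad\tr\Delta_n\to0 .
\end{equation}
As $\E N=o(n^{1/5})$, condition \eqref{e:S} holds in probability. If the positions are distinct, then $\|\mathcal X_n(\omega_j)-S_j-D_j\|\le n^{-1/2}\sum_{i\le N}\|\xi^\circ_{t_i}\|$, because $\sum_te^{-\ii t\omega_j}=0$. Markov's inequality yields
\begin{equation}\label{e:dec}
\max_{j\le q}\|\mathcal X_n(\omega_j)-S_j-D_j\|=o_P(n^{-3/10}).
\end{equation}
Finally, let $\hat K_n=n^{-1}\sum_t(X_t\otimes X_t)I\{\|X_t\|\le\tau\}$. Then $\E\|\hat K_n-(\Sigma-\Delta_n)\|_{\mathcal S}^2\le n^{-1}\tau^2\E\|X_1\|^2$. Also, $\hat K_n+B_n=n^{-1}\sum_tX_t\otimes X_t$ converges in probability to $\Sigma$ by the law of large numbers in the separable Banach space of trace-class operators. Hence
\begin{equation}\label{e:Khat}
\|\hat K_n-K_n\|=O_P(n^{-1/10}),\qquad\|\hat K_n-\Sigma\|_{\mathcal T}\convP0 .
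\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:random}]
Apply Proposition~\ref{p:pois} conditionally on $N$ and the $z_i$. With \eqref{e:crude} it shows that $\max_j\|S_j+D_j\|=O_P(\sqrt L)$, so \eqref{e:dec} gives
\[
\max_j\bigl|\|\mathcal X_n(\omega_j)\|^2-\|S_j+D_j\|^2\bigr|\convP0.
\]
The limiting Poisson law is continuous in $x$. The theorem therefore holds with $\beta_n$ in place of $\hat\beta_n$, and in particular
\begin{equation}\label{e:Mbeta}
M_n-\beta_n\convd\mathcal G .
\end{equation}

It remains to show that $\hat\beta_n-\beta_n\convP0$. Given the sample, $n^{-1/2}\sum_t\eta_tX_t$ is the sum of a copy of $D$ and the independent element $W=n^{-1/2}\sum_t\eta_tX_tI\{\|X_t\|\le\tau\}$. The summands of $W$ are bounded by $n^{-1/10}$, and $W$ has the same covariance as $G_{\hat K_n}$. Let $\hat p(u)$ be the conditional probability in the definition of $\hat\beta_n$, and let $u=\beta_n+x$. Lemma~\ref{l:clt} with $k=1$ and \eqref{e:D} give $\hat p(u)=p_{\hat K_n}(u)+o_P(1/n)$. By \eqref{e:Khat} and Lemma~\ref{l:stab}, $p_{\hat K_n}(u)/p_{K_n}(u)\convP1$. Lemma~\ref{l:tail}(a) now shows that $q\hat p(\beta_n+x)\convP e^{-x}$ for every $x$. Taking small $x$ of either sign finishes the proof.
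\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:trunc}]
Put $r_n=n\E\min\{1,\|X_1\|^4L^2/n^2\}$ and $X_t'=X_tI\{\|X_t\|^2\le n/L\}$. Each of the quantities
\[
P(X_t\ne X_t'\text{ for some }t\le n),\qquad \frac{L^2}{n^2}\sum_{t=1}^n\E\|X_t'\|^4,\qquad L^2\E\Bigl\|\frac1n\sum_{t=1}^nX_t'\otimes X_t'-\Sigma_n\Bigr\|_{\mathcal S}^2
\]
is at most $r_n$. Along any sequence on which $r_n\to0$, we thus have $L^2\sum_i\|z_i\|^4\convP0$ and, using \eqref{e:Khat}, $\|K_n+B_n-\Sigma_n\|=o_P(1/L)$. Parts (a) and (c) of Proposition~\ref{p:cent} give
\begin{equation}\label{e:good}
\beta_n=g_n(K_n+B_n)+o_P(1)=g_n(\Sigma_n)+o_P(1),
\end{equation}
and \eqref{e:Mbeta} gives the Gumbel limit along that sequence.

For $y\ge3$, splitting the sum at $n=y\log y$ shows that
\[
\sum_{n\ge2}\frac1{\log n}\min\Bigl\{1,\frac{y^2\log^2n}{n^2}\Bigr\}\le\sum_{2\le n\le y\log y}\frac1{\log n}+y^2\sum_{n>y\log y}\frac{\log n}{n^2}\le Cy .
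\]
Taking $y=\max\{3,\|X_1\|^2\}$ and expectations, we get $\sum_{n\ge2}r_n/(n\log n)<\infty$. Choose positive $\epsilon_n\to0$ so slowly that $\sum_{n\ge2}r_n/(\epsilon_nn\log n)<\infty$. The set $\mathcal N=\{n:r_n\le\epsilon_n\}$ has the required properties.

Under \eqref{e:weak}, with $s=(n/L)^{1/2}$,
\[
r_n=4ns^{-4}\int_0^sx^3P(\|X_1\|>x)\,dx=o\bigl(n/(s^2\log s)\bigr)=o(1),
\]
so we can take $\mathcal N=\mathbb N$. The last assertion is Proposition~\ref{p:cent}(b).
\end{proof}

In the next proof and later, we use that for a nonnegative operator $Q$ and $\Pi^\perp=I-\Pi$,
\begin{equation}\label{e:block}
\tfrac12\Pi Q\Pi-\Pi^\perp Q\Pi^\perp\le Q\le2\Pi Q\Pi+2\Pi^\perp Q\Pi^\perp .
\end{equation}
This is the inequality $\frac12\|v\|^2-\|w\|^2\le\|v+w\|^2\le2\|v\|^2+2\|w\|^2$ for $v=Q^{1/2}\Pi h$ and $w=Q^{1/2}\Pi^\perp h$.

\begin{proof}[Proof of Theorem~\ref{t:iff}]
Suppose that \eqref{e:tail} holds. Then
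\[
\tr(\Pi\Delta_n\Pi)\le\E\bigl[\|\Pi X_1\|^2I\{\|\Pi X_1\|>\tau^{1/2}\}\bigr]+\tau\pi_n=o(1/L),
\]
and so $\|\Pi B_n\Pi\|=o_P(1/L)$ by \eqref{e:KB}. The min-max principle on the range of $\Pi$ gives $\lambda_m(K_n)\ge1-o(1/L)$. By \eqref{e:block}, $\|\Sigma+B_n\|\le1+2\|\Pi B_n\Pi\|$ whenever $\lambda_{m+1}+2\|B_n\|\le1$, an event whose probability tends to one. Hence $\|K_n+B_n\|\le1+o_P(1/L)$. The $m$ largest eigenvalues of both $K_n$ and $K_n+B_n$ are therefore $1+o_P(1/L)$. Parts (a)--(c) of Proposition~\ref{p:cent} give
\begin{equation}\label{e:suff}
\beta_n=g_n(K_n+B_n)+o_P(1)=b_q+o_P(1),
\end{equation}
and \eqref{e:Mbeta} proves sufficiency.

Conversely, suppose that $M_n-b_q\convd\mathcal G$. Comparison with Theorem~\ref{t:trunc} shows that $g_n(\Sigma_n)-b_q\to0$ along $\mathcal N$. By Proposition~\ref{p:cent}(d),
\begin{equation}\label{e:nec}
\log n\cdot\E\bigl[\|\Pi X_1\|^2I\{\|X_1\|^2>n/\log n\}\bigr]\to0\quad\text{along }\mathcal N.
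\end{equation}
Since $\sum_{x\le n\le x^2}(n\log n)^{-1}\to\log2$, for every large $x$ there is an $n\in\mathcal N\cap[x,x^2]$. For this $n$, the expression in \eqref{e:nec} is at least $\log x\cdot\E[\|\Pi X_1\|^2I\{\|\Pi X_1\|>x\}]$. This proves \eqref{e:tail}.
\end{proof}

\begin{proof}[Proof of the limit in Example~\ref{ex}]
Along $n=n_k$, we have $N\convd\mathcal P$, and with probability tending to one $|z_i|=L^{-1/2}$ for all $i\le N$. For fixed $N$ and $u\sim L$, formulas \eqref{e:dens} and \eqref{e:pphi} below, with $m=1$ and $R=0$, give
\[
p_{K_n}(u)\sim\E\exp\bigl(-|\sqrt u-D|^2/K_n\bigr)\sim e^{-u/K_n}\bigl(\E e^{2\re\eta}\bigr)^N .
\]
Thus $\beta_n=K_n\log q+cN+o_P(1)$. Since Proposition~\ref{p:pois} holds conditionally on $N$, we obtain $M_n-K_n\log q\convd\mathcal G+c\mathcal P$ with independent summands.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pois}]
Let $u=\beta+x$ and $f(d)=f_K(d,u)$. As $\E e^{-\ii t_i\omega_j}=0$, the bound \eqref{e:D} also holds for each $D_j$. Hence $\max_j\|D_j\|\le\delta\sqrt L$ with probability tending to one. We first show that
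\begin{equation}\label{e:lln}
\sum_{j=1}^qf(D_j)\convP e^{-x}.
\end{equation}
By \eqref{e:KR}, $\vartheta=\sup\{f(d):\|d\|\le\delta\sqrt L\}\le n^{-1+o(1)}$. Put $\bar f=\min\{f,\vartheta\}$ and $\psi=\bar f-\E\bar f(D)$. By Lemma~\ref{l:shift}(c), $\log\bar f$ has Lipschitz constant $O(\sqrt L)$. So both the supremum norm and the Lipschitz constant of $\psi$ are at most $n^{-1+o(1)}$. By \eqref{e:D} and Lemma~\ref{l:tail}(a), $q\E\bar f(D)=qp_K(u)+o(1)\to e^{-x}$. For \eqref{e:lln} it is thus enough that $\sum_j\psi(D_j)\to0$ in mean square.

Let $r=\lfloor n^{1/4}\rfloor$. Call $(j,l)$ resonant if $n$ divides $aj+bl$ for some integers $(a,b)\ne(0,0)$ with $|a|,|b|\le r$. This includes the case $j=l$. Each $(a,b)$ accounts for at most $nr$ pairs, so there are $O(n^{7/4})$ resonant pairs.

Fix a pair that is not resonant. We smooth with the Fej\'er kernel, as in the classical theory of equidistribution. Let $\nu_i,\nu_i'$ be new independent variables on $[-\pi,\pi]$ with the Fej\'er density of order $r$. Then $\E e^{\ii a\nu_i}=(1-|a|/r)_+$ for integers $a$, and $\E|\nu_i|=O(r^{-1}\log r)$. Every nontrivial Fourier coefficient of the law of $(\nu_i-t_i\omega_j,\ \nu_i'-t_i\omega_l)$ vanishes, so this vector is uniform modulo $2\pi$. Consequently
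\[
D'=\sum_iz_ie^{\ii(\nu_i-t_i\omega_j)}\quad\text{and}\quad D''=\sum_iz_ie^{\ii(\nu_i'-t_i\omega_l)}
\]
are independent copies of $D$, and $\E\psi(D')\psi(D'')=0$. By \eqref{e:S} and the Cauchy--Schwarz inequality, $\sum_i\|z_i\|\le n^{1/10}$ for large $n$. Thus $\E\|D_j-D'\|+\E\|D_l-D''\|\le n^{-3/20+o(1)}$, and $|\E\psi(D_j)\psi(D_l)|\le n^{-2-3/20+o(1)}$ uniformly over such pairs. Altogether,
\[
\E\Bigl(\sum_j\psi(D_j)\Bigr)^2\le n^{-1/4+o(1)}+n^{-3/20+o(1)},
\]
which proves \eqref{e:lln}.

Now condition on the $t_i$, on the event $\max_j\|D_j\|\le\delta\sqrt L$. For distinct $j_1,\dots,j_k$, orthogonality of the sines and cosines at Fourier frequencies shows that $(S_{j_1},\dots,S_{j_k})$ has the same covariance as $k$ independent copies of $G_K$. By Lemma~\ref{l:clt}, the $k$th conditional factorial moment of the number of exceedances is
\[
\sum_{j_1,\dots,j_k\text{ distinct}}f(D_{j_1})\cdots f(D_{j_k})+o(1).
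\]
By \eqref{e:lln} and $\vartheta\to0$, this tends to $e^{-kx}$ in probability for every $k$. The method of moments gives the Poisson limit.
\end{proof}

\subsection{Tail estimates and centering sequences}
\begin{lem}\label{l:tail}
Assume \eqref{e:S} and let $u\sim L$. Then
\begin{enumerate}
\item[(a)] $p_K(u+x)/p_K(u)\to e^{-x}$ for each $x\in\mathbb R$;
\item[(b)] $\Psi_K(u)\le p_K(u)\le(1+o(1))\Psi_{K+B}(u)$;
\item[(c)] $p_K(u)\sim\Psi_{K+B}(u)$ if $L^2\sum_i\|z_i\|^4\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\mu_k=\lambda_k(K)$, with eigenvectors $e_k$, and fix $\lambda_{m+1}<\gamma<\gamma'<1$. Let $R$ be the squared norm of the component of $G_K+D$ orthogonal to $e_1,\dots,e_m$. By \eqref{e:KR} and \eqref{e:D}, the event
\[
\Omega_0=\{\|D\|\le\delta\sqrt L,\ R\le\gamma L\}
\]
satisfies $P(\Omega_0^c)=O(n^{-1-c})$ for some $c>0$. The first $m$ coordinates of $G_K$ are independent of $(D,R)$. Integrating them in polar coordinates, we find that the measure $P(\Omega_0,\ \|G_K+D\|^2\in dy)$ has on $y>\gamma L$ the density
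\begin{equation}\label{e:dens}
\begin{gathered}
\varphi(y)=\frac{\E[I_{\Omega_0}e^{\ell(y)}]}{(m-1)!\,\mu_1\cdots\mu_m},\\
\ell(y)=(m-1)\log(y-R)-\sum_{k=1}^m\mu_k^{-1}\bigl|\theta_k\sqrt{y-R}-\langle D,e_k\rangle\bigr|^2 .
\end{gathered}
\end{equation}
Here $\theta$ is uniform on the unit sphere of $\mathbb C^m$ and independent of $(D,R)$. Up to a term that does not depend on $y$,
\[
\ell(y)=(m-1)\log(y-R)-a\,(y-R)+b\sqrt{y-R},\qquad a=\sum_{k=1}^m|\theta_k|^2/\mu_k,
\]
where $a\to1$ uniformly in $\theta$, and $|b|\le C\delta\sqrt L$ on $\Omega_0$. Therefore
\begin{equation}\label{e:ell}
\ell'(y)=-1+o(1),\qquad\ell''(y)=o(1/L),
\end{equation}
uniformly on $\Omega_0$, in $\theta$ and in $y\ge\gamma'L$. The first relation gives $\varphi(u+s)=\varphi(u)e^{-(1+o(1))s}$ uniformly in $s\ge\gamma'L-u$, so $\int_u^\infty\varphi(y)\,dy\sim\varphi(u)$. By \eqref{e:crude}, $P(\Omega_0^c)=o(p_K(u))$. Hence
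\begin{equation}\label{e:pphi}
p_K(u)\sim\varphi(u),
\end{equation}
and (a) follows.

(b) The lower bound is Lemma~\ref{l:shift}(a). For the upper bound, we turn a comparison of moments into a comparison of tails. For each integer $k\ge1$,
\begin{equation}\label{e:mom}
\E\|G_K+D\|^{2k}\le\E\|G_{K+B}\|^{2k}.
\end{equation}
This follows from the standard argument for Khinchin inequalities of even order. For $y,z\in H$ and $w\in\mathbb C$, the $k$th tensor power of $y+wz$ has norm $\|y+wz\|^k$ and is a polynomial $\sum_{l=0}^kw^lv_l$ with coefficients in a Hilbert space. If $w$ has a rotation invariant law, then $\E\|y+wz\|^{2k}=\sum_l\|v_l\|^2\E|w|^{2l}$. Since $\E|\eta|^{2l}=1\le l!=\E|\zeta|^{2l}$, replacing the $\eta_i$ one at a time by independent copies of $\zeta$ gives \eqref{e:mom}.

Write $\Psi=\Psi_{K+B}$. This function is log-concave, being a limit of survival functions of finite sums of independent exponential variables. So there is an $h$ such that $\Psi(y)\le\Psi(u)e^{-h(y-u)}$ for all $y$. Taking $y=u\pm1$ and applying (a) to $K+B$ with $N=0$, we see that $h\to1$. Let $k=\lfloor hu\rfloor$. By Stirling's formula,
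\begin{equation}\label{e:up}
\E\|G_{K+B}\|^{2k}=\int_0^\infty ky^{k-1}\Psi(y)\,dy\le\Psi(u)\frac{e^{hu}k!}{h^k}\sim\sqrt{2\pi u}\,u^k\Psi(u).
\end{equation}
Next fix $T>0$. By \eqref{e:ell}, $\ell(u+s)+\ell(u-s)=2\ell(u)+o(1)$ uniformly for $|s|\le T\sqrt u$. Pair $s$ with $-s$ and apply the arithmetic-geometric mean inequality inside the expectation in \eqref{e:dens}. This gives
\begin{align*}
\E\|G_K+D\|^{2k}&\ge\int_{-T\sqrt u}^{T\sqrt u}(u+s)^k\varphi(u+s)\,ds
\ge(1-o(1))\varphi(u)\int_{-T\sqrt u}^{T\sqrt u}(u^2-s^2)^{k/2}ds\\
&\sim p_K(u)\,u^k\sqrt u\int_{-T}^Te^{-s^2/2}ds,
\end{align*}
where we used \eqref{e:pphi} and $k\sim u$. Combine this with \eqref{e:mom} and \eqref{e:up}, and let $T\to\infty$.

(c) Fix $\epsilon\in(0,1)$. Put $f(d)=f_K(d,u)$ and $\Phi(d)=\E\chi((\|G_K+d\|^2-u+\epsilon)/\epsilon)$. The derivatives of the integrand vanish unless $u-\epsilon<\|G_K+d\|^2<u$. For large $n$ and all $d,y\in H$, Lemma~\ref{l:shift} therefore gives
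\[
f(d)\le\Phi(d)\le e^{2\epsilon}f(d),\qquad\|\Phi^{(4)}(d)\|\le C_\epsilon L^2f(d),\qquad f(d+y)\le e^{3\sqrt L\|y\|}f(d),
\]
where $\Phi^{(4)}$ is the fourth real Fr\'echet derivative. For large $n$ we also have $\sqrt L\max_i\|z_i\|\le1$. As vectors in $\mathbb R^2$, $\eta$ and $\zeta$ have the same moments up to order three, and $\E|\zeta|^4e^{3|\zeta|}<\infty$. By Taylor's formula,
\[
|\E\Phi(d+\zeta z_i)-\E\Phi(d+\eta z_i)|\le C_\epsilon'L^2\|z_i\|^4f(d)\le e^3C_\epsilon'L^2\|z_i\|^4\E\Phi(d+\eta z_i).
\]
Replacing the phases one at a time, we obtain
\[
\Psi_{K+B}(u)\le\E\Phi(G_B)\le\exp\Bigl(e^3C_\epsilon'L^2\sum_i\|z_i\|^4\Bigr)\E\Phi(D)\le e^{2\epsilon+o(1)}p_K(u).
\]
Since $\epsilon$ is arbitrary, (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cent}]
Lemma~\ref{l:tail}(a) with $N=0$ shows that $q\Psi_K(g_n(K)+x)\to e^{-x}$, and likewise for $K+B$. Part (a) follows from Lemma~\ref{l:tail}(b) and (c), applied at $u=g_n(K)$ and $u=g_n(K+B)\pm\epsilon$. By monotonicity we also see that
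\begin{equation}\label{e:inv}
u-g_n(K)\to0\quad\text{if and only if}\quad q\Psi_K(u)\to1 .
\end{equation}

Take $N=0$ in \eqref{e:dens}, so that $R=\sum_{k>m}\mu_k|\zeta_k|^2$. Since $\sum_k|\mu_k-\lambda_k|\to0$, the variable $R$ converges in mean to $\sum_{k>m}\lambda_k|\zeta_k|^2$, and $\E e^{sR}$ is eventually bounded for some $s>1$. By uniform integrability, for $u\sim L$,
\[
\E\bigl[I\{R\le\gamma L\}(1-R/u)^{m-1}e^{aR}\bigm|\theta\bigr]\to\alpha
\]
uniformly in $\theta$. Now \eqref{e:pphi} gives
\begin{equation}\label{e:gauss}
\Psi_K(u)\sim\frac{\alpha u^{m-1}}{(m-1)!}\E\exp\Bigl(-u\sum_{k=1}^m\frac{|\theta_k|^2}{\lambda_k(K)}\Bigr)\quad\text{for }u\sim L .
\end{equation}
Parts (b) and (c) are immediate from \eqref{e:inv} and \eqref{e:gauss}.

In (d) all $\mu_k\le1$, so $a-1\ge|\theta_m|^2(1-\mu_m)\ge0$. At $u=b_q$, \eqref{e:inv} and \eqref{e:gauss} give $\E e^{-b_q(a-1)}\to1$. This forces $L(1-\mu_m)\to0$. Let $Q=\Sigma-K$. By \eqref{e:block},
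\[
K\le\Sigma-\tfrac12\Pi Q\Pi+\Pi^\perp Q\Pi^\perp.
\]
The right-hand side is block diagonal. Since $\|Q\|\to0$, its $m$th eigenvalue is $1-\frac12\|\Pi Q\Pi\|$ for large $n$. Hence $\tr(\Pi Q\Pi)\le2m(1-\mu_m)=o(1/L)$.
\end{proof}

\subsection{Linear processes}
\begin{proof}[Proof of Lemma~\ref{l:lin}]
As in \cite{W,CCH}, write
\[
\mathcal X_n(\omega)-A(\omega)\mathcal E_n(\omega)=n^{-1/2}\sum_ke^{-\ii k\omega}a_k(U_k(\omega)),
\]
where $U_k(\omega)$ is a sum of $2(|k|\wedge n)$ terms $\pm\varepsilon_se^{-\ii s\omega}$ with distinct $s$. We bound it by the argument of Salem and Zygmund~\cite{SZ}. Symmetrize with random signs, and apply \eqref{e:P} and a union bound given the innovations. This yields
\[
\E\max_{j\le q}\|U_k(\omega_j)\|\le C\sqrt L\,\E\Bigl(\sum_s\|\varepsilon_s\|^2\Bigr)^{1/2}\le C\sqrt{L(|k|\wedge n)}.
\]
The expectation of the maximum in the lemma is therefore at most
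\[
C\sqrt L\Bigl(n^{-1/4}\sum_k\|a_k\|+\sum_{|k|>\sqrt n}\|a_k\|\Bigr)=o(L^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:filter}]
By Theorem~\ref{t:random}, $\max_j\|\mathcal E_n(\omega_j)\|=O_P(\sqrt L)$. Lemma~\ref{l:lin} then gives
\begin{equation}\label{e:filter}
\max_j\bigl|\|A^{-1}(\omega_j)\mathcal X_n(\omega_j)\|^2-\|\mathcal E_n(\omega_j)\|^2\bigr|\convP0,
\end{equation}
and all the assertions carry over.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:raw}]
Rescale the $a_k$ so that $\lambda_*=1$. Apply the construction of Section~\ref{s:pmain} to the innovations, and put $A_j=A(\omega_j)$ and $K_{n,j}=A_jK_nA_j^*$. The tail assumption gives $\tr\Delta_n=o(1/L)$. Hence, by \eqref{e:KB},
\begin{equation}\label{e:raw}
\max_j\|K_{n,j}-F(\omega_j)\|_{\mathcal T}=o(1/L),\qquad L\sum_i\|z_i\|^2\convP0 .
\end{equation}
The function $F$ is continuous in trace norm. So for each $\epsilon>0$, a positive proportion of the $\omega_j$ satisfy $\|F(\omega_j)\|>1-\epsilon$. Lemma~\ref{l:shift}(a) and \eqref{e:KR} then imply $u_n\sim L$. By Lemma~\ref{l:lin} and \eqref{e:dec}, it suffices to prove the limit for $\max_j\|A_j(S_j+D_j)\|^2$.

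Let $u=u_n+x$. We claim that
\[
\max_j\frac{|\Psi_{K_{n,j}}(u)-e^{-x}\Psi_{F(\omega_j)}(u_n)|}{\Psi_{F(\omega_j)}(u_n)+1/n}\to0 .
\]
By compactness, it is enough to check this along subsequences of indices with $\omega_j\to\omega$. If $\|F(\omega)\|<1$, both probabilities are $o(1/n)$ by \eqref{e:KR}. If $\|F(\omega)\|=1$, the claim follows from \eqref{e:raw} and \eqref{e:gauss}, with $F(\omega)$ in the role of $\Sigma$. Summing over $j$, we get $\sum_j\Psi_{K_{n,j}}(u)\to e^{-x}$.

Let $J=\{j:\|F(\omega_j)\|\ge1/2\}$. As in the proof of Proposition~\ref{p:pois}, $\max_j\|D_j\|=o_P(\sqrt L)$. By \eqref{e:KR}, the indices outside $J$ contribute $o(1)$ to the last sum, and with probability tending to one they produce no exceedance of $u$. For $j\in J$, Lemma~\ref{l:shift} gives
\[
1\le f_{K_{n,j}}(A_jD_j,u)/\Psi_{K_{n,j}}(u)\le\exp(C\sqrt L\|D_j\|).
\]
By \eqref{e:P} and \eqref{e:raw}, the expectation of the right-hand side given $N$ and the $z_i$ is $1+o_P(1)$, uniformly in $j$. Thus $\sum_{j\in J}f_{K_{n,j}}(A_jD_j,u)\convP e^{-x}$, and the largest summand tends to zero in probability. Lemma~\ref{l:clt} applies to $(A_{j_1}S_{j_1},\dots,A_{j_k}S_{j_k})$ for distinct indices in $J$. The factorial moment argument of Proposition~\ref{p:pois} now shows that the number of exceedances is asymptotically Poisson with mean $e^{-x}$.
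\end{proof}

\subsection{The test statistic}
\begin{proof}[Proof of Theorem~\ref{t:test}]
Under $\mathcal H_0$ we have $\mathcal Y_n(\omega_j)=\mathcal X_n(\omega_j)$. The noise satisfies \eqref{e:lin} with $A^{-1}(\omega)=I-e^{-\ii\omega}\rho$, and $\max_j\|\mathcal X_n(\omega_j)\|^2=O_P(L)$. By the assumption on $\hat\rho$ and \eqref{e:filter}, the maximum in $T_n$ equals $M_n^\varepsilon+o_P(1)$, where $M_n^\varepsilon=\max_j\|\mathcal E_n(\omega_j)\|^2$.

Up to a term that does not depend on $t$, the residuals are $\varepsilon_t+(\rho-\hat\rho)(X_{t-1})$. Since $\|x\otimes y\|_{\mathcal T}=\|x\|\|y\|$, the Cauchy--Schwarz inequality gives
\[
\Bigl\|\hat\Sigma-\frac1n\sum_{t=1}^n\varepsilon_t\otimes\varepsilon_t\Bigr\|_{\mathcal T}=o_P(1/L).
\]
Define $K_n$, $B_n$ and $\beta_n$ from the innovations. By \eqref{e:Khat} and Proposition~\ref{p:cent}(c), $g_n(\hat\Sigma)=g_n(K_n+B_n)+o_P(1)$. Therefore
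\[
\|\hat\Sigma\|\,T_n=(M_n^\varepsilon-\beta_n)-\bigl(g_n(K_n+B_n)-\beta_n\bigr)+o_P(1),\qquad\|\hat\Sigma\|\convP1 .
\]
The first bracket converges to $\mathcal G$ by \eqref{e:Mbeta}. The negative part of the second is $o_P(1)$ by Proposition~\ref{p:cent}(a), which proves the bound. In the remaining cases the second bracket is $o_P(1)$, by \eqref{e:good} or \eqref{e:suff}.
\end{proof}

\subsection{Auxiliary lemmas}\label{s:aux}
\begin{lem}\label{l:shift}
Let $K\ne0$ be a covariance operator and let $d,d'\in H$. Then
\begin{enumerate}
\item[(a)] $f_K(d,u)\ge\Psi_K(u)\ge e^{-u/\|K\|}$ for $u\ge0$;
\item[(b)] $f_K(d,u+h)\ge e^{-h/\|K\|}f_K(d,u)$ for $u\in\mathbb R$ and $h\ge0$;
\item[(c)] $f_K(d',u)\le\exp(2\sqrt u\|d-d'\|/\|K\|)f_K(d,u)$ for $u\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
We use the Poisson mixture representation of the noncentral chi-square law. For $\mu>0$ and $c\in\mathbb C$, the variable $|\sqrt\mu\,\zeta+c|^2$ is distributed as $\mu$ times a sum of $1+\kappa$ independent standard exponential variables, where $\kappa$ is an independent Poisson variable with mean $|c|^2/\mu$. Apply this to each coordinate. It shows that $\|G_K+d\|^2$ is distributed as $\|G_K\|^2$ plus an independent nonnegative variable. In particular, it has an independent exponential summand with mean $\|K\|$. This proves (a), and (b) follows by conditioning on the other summands. For (c), note that $\|G_K+d'\|^2>u$ implies $\|G_K+d\|^2\ge u-2\sqrt u\|d-d'\|$, and apply (b).
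\end{proof}

The exponential summand also shows that $p_K$ is continuous, and strictly decreasing where it is less than one. So $\beta$ and $g_n(K)$ are well defined.

\begin{lem}\label{l:stab}
Assume \eqref{e:S}. If $K'$ are covariance operators with $\|K'-K\|_{\mathcal T}\to0$ and $\|K'-K\|=o(L^{-2})$, then $p_{K'}(u)\sim p_K(u)$ for $u\sim L$.
\end{lem}
\begin{proof}
In terms of positive and negative parts, $K+(K'-K)_+=K'+(K'-K)_-$. It therefore suffices to treat $K'=K+Q$ with $Q\ge0$. Let $Z=G_K+D$ and let $G_Q$ be independent of $Z$. By \eqref{e:crude} and \eqref{e:KR}, outside an event of probability $O(n^{-2})$ we have
\[
\|Z\|^2\le4L,\qquad|\langle Z,G_Q\rangle|^2\le2L\|Q\|\|Z\|^2,\qquad\|G_Q\|\le\sqrt{\tr Q}+\sqrt{2L\|Q\|}.
\]
These bounds give $\|Z+G_Q\|^2=\|Z\|^2+o(1)$ with a nonrandom bound on the error. The claim follows from Lemma~\ref{l:shift}(b), because $p_K(u)=n^{-1+o(1)}$.
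\end{proof}

\appendix
\section{Gaussian approximation of joint exceedances}
Here $H^k$ is regarded as a real Hilbert space, and covariances and derivatives refer to that structure.

\begin{lem}\label{l:clt}
Fix $k\ge1$. Let $V_1,\dots,V_n$ be independent zero mean elements of $H^k$ with $\|V_t\|\le Cn^{-1/10}$. Suppose that $(W_1,\dots,W_k)=\sum_tV_t$ has the same covariance as a vector $(G_{K_1},\dots,G_{K_k})$ with independent components, where $\tr K_i\le C$ and $1/3\le\|K_i\|\le1+o(1)$. If $u\sim L$ and $\max_i\|d_i\|=o(\sqrt L)$, then
\[
P(\|W_i+d_i\|^2>u\text{ for all }i\le k)=\prod_{i=1}^kf_{K_i}(d_i,u)+o(n^{-k}).
\]
The error is uniform over any family for which the hypotheses hold uniformly.
\end{lem}
\begin{proof}
Let $h=n^{-1/40}$. For $v\in\{u-h,u\}$ and $y=(y_1,\dots,y_k)\in H^k$, put
\[
\Theta_v(y)=\prod_{i=1}^k\chi\bigl((\|y_i+d_i\|^2-v)/h\bigr).
\]
The indicator of the event in the lemma lies between $\Theta_u(\sum_tV_t)$ and $\Theta_{u-h}(\sum_tV_t)$. The $i$th factor is constant where $\|y_i+d_i\|^2\ge u+h$, so the third derivative of $\Theta_v$ is bounded by $Ch^{-3}L^{3/2}$. Moreover, $\Theta_v$ vanishes on a ball $\|y\|\le r+1$ with $r\sim\sqrt{kL}$.

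Let $V_t'$ be independent zero mean Gaussian elements with the covariances of the $V_t$, independent of the $V_t$, and put $U_t=\sum_{s<t}V_s'+\sum_{s>t}V_s$. The covariance of $U_t$ is dominated by that of $\sum_sV_s$. So \eqref{e:KR} applies with $2\sigma^2=1+o(1)$ and gives
\[
\max_tP(\|U_t\|>r)\le n^{-k+o(1)}.
\]
Expand $\Theta_v(U_t+V)$ to second order around $U_t$, for $V=V_t$ and for $V=V_t'$. The polynomial terms have equal expectations. The remainder is bounded in absolute value by
\[
Ch^{-3}L^{3/2}\|V\|^3\bigl(I\{\|U_t\|>r\}+I\{\|V\|>1\}\bigr).
\]
For fixed $p\ge3$ we have $\E\|V_t'\|^p\le C_p(\E\|V_t\|^2)^{p/2}$. Since $\sum_t\E\|V_t\|^2\le C$, it follows that
\[
\sum_t\bigl(\E\|V_t\|^p+\E\|V_t'\|^p\bigr)=O(n^{-(p-2)/10}).
\]
For the first indicator, use $p=3$ and the independence of $U_t$ and $V$. For the second, use $p=10k+3$. Summing over $t$, we obtain
\[
\Bigl|\E\Theta_v\Bigl(\sum_tV_t\Bigr)-\E\Theta_v\Bigl(\sum_tV_t'\Bigr)\Bigr|\le n^{3/40-1/10-k+o(1)}=o(n^{-k}).
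\]
The Gaussian expectation lies between $\prod_if_{K_i}(d_i,u+h)$ and $\prod_if_{K_i}(d_i,u-h)$. By Lemma~\ref{l:shift}(b), both are $(1+O(h))\prod_if_{K_i}(d_i,u)$. By \eqref{e:KR}, the last product is at most $n^{-k+o(1)}$, so this error is also $o(n^{-k})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CCH} C. Cerovecki, V. Characiejus and S. H\"ormann. The maximum of the periodogram of Hilbert space valued time series. arXiv:2007.02188, 2020. Published as: The maximum of the periodogram of a sequence of functional data. \emph{J. Amer. Statist. Assoc.}, 118:2712--2720, 2023. Statements and numbering are quoted from the arXiv version.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45:2309--2352, 2017.
\bibitem{DM} R. A. Davis and T. Mikosch. The maximum of the periodogram of a non-Gaussian sequence. \emph{Ann. Probab.}, 27:522--536, 1999.
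\bibitem{F} R. A. Fisher. Tests of significance in harmonic analysis. \emph{Proc. Roy. Soc. London Ser. A}, 125:54--59, 1929.
\bibitem{HKN} S. H\"ormann, P. Kokoszka and G. Nisol. Testing for periodicity in functional time series. \emph{Ann. Statist.}, 46:2960--2984, 2018.
\bibitem{KR} T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33:1060--1077, 2005.
\bibitem{LL} Z. Lin and W. Liu. On maxima of periodograms of stationary processes. \emph{Ann. Statist.}, 37:2676--2695, 2009.
\bibitem{LS} W. Liu and Q.-M. Shao. Cram\'er-type moderate deviation for the maximum of the periodogram with application to simultaneous tests in gene expression time series. \emph{Ann. Statist.}, 38:1913--1935, 2010.
\bibitem{MRS} T. Mikosch, S. Resnick and G. Samorodnitsky. The maximum of the periodogram for a heavy-tailed sequence. \emph{Ann. Probab.}, 28:885--908, 2000.
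\bibitem{P} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
\bibitem{SZ} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91:245--301, 1954.
\bibitem{W} A. M. Walker. Some asymptotic results for the periodogram of a stationary time series. \emph{J. Austral. Math. Soc.}, 5:107--128, 1965.
\end{thebibliography}

\end{document}
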